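\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\diag}{\operatorname{diag}}
\def\done{\hspace*{\fill}\rule{1.8mm}{2.5mm}}

\begin{document}

\title{A Short Proof of the Exact Flow Level QoE Formulas for Video Streaming in a Markovian Cell}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A video player that shares a wireless cell with a changing population of flows may run out of content and freeze. Xu, Elayoubi, Altman, El-Azouzi and Yu determined the start-up delay, the starvation probability and the law of the number of starvations for constant bit-rate streaming. Their model is a processor sharing cell with Poisson arrivals, exponential video durations and an admission limit. We give a short, self-contained proof of their exact formulas. First, we use the downloaded content as the clock. The population of the cell becomes a stationary reversible chain, and prefetching becomes an interval of fixed length. Second, we write one quadratic form as a weighted sum of squares in two ways. This counts the decaying modes and shows that they fit any boundary data, so that optional stopping gives the starvation probabilities. The proof allows arbitrary positive throughputs, including those equal to the playback rate. The same argument proves the conjecture of Xu et al.\ on the spectrum of their Brownian model of variable bit-rate streaming.
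\end{abstract}

\section{Introduction}

Video is a large part of the traffic in mobile networks, and its Quality of Experience (QoE) depends on how long the viewer waits and how often the picture freezes. A player stores some content before it starts. If this stock runs out during the download, a \emph{starvation} occurs and the player stops to refill it. A larger stock protects the playback but lengthens the wait.

In a shared cell, the download speed changes whenever another user arrives or leaves. Xu, Elayoubi, Altman, El-Azouzi and Yu \cite{Xu} expressed the QoE under these flow dynamics through matrix exponentials and eigenvectors. A proof of their formulas has to answer two questions. First, why are there exactly enough decaying modes to meet the boundary conditions? Second, why is the resulting function the probability of starvation? We answer each in a few lines.

\subsection{Related Literature}

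Earlier studies describe the input of a single playout buffer by a diffusion \cite{Luan}, a Markovian packet queue \cite{Ballot} or a modulated fluid \cite{Bosman}. The authors of \cite{Xu} let the population of the cell drive the buffer. They derive separate systems of differential equations for the start-up delay, the state after prefetching, the starvation probability and the state at starvation. Later work keeps this method. It is combined with Laplace transforms in \cite{Ye} and extended to two classes of viewers in \cite{Xu16}.

The derivation in \cite{Xu} needs three further steps to become a proof. Its playback matrix is diagonalized by a criterion that requires opposite off-diagonal entries to have positive products, and this fails where the buffer drift changes sign. The number of negative eigenvalues is stated without proof. The linear system for the unknown boundary values is not shown to be nonsingular.

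The theory of fluid queues can supply these steps. One route is the Wiener--Hopf factorization of Barlow, Rogers and Williams \cite{BRW,Rogers}, which solves the upward and downward passage problems together. A second constructs the chain of states seen at successive minima and solves a Riccati equation \cite{LN}. The result closest to our playback formula is \cite[Theorem 3]{DIKM}. Its proof uses optional stopping, the chain of states at first passage, Jordan chains, and a count of complex zeros taken from \cite{IBM}. These theories cover nonreversible environments, which we do not. A real spectrum requires a further symmetry argument, as in \cite{Mitra,SE}.

Our tools are classical. Attained service is the usual clock that links processor sharing to branching processes; see \cite{LSZ}. Stopping an eigenvector martingale is the method of \cite{BRW,LMRW} and \cite[Ch.~XI]{Asmussen}. Symmetrization by reversibility comes from \cite{Mitra,SE}, and indefinite forms are applied to Wiener--Hopf problems in \cite{Andrews}. Our dimension count is the textbook proof of Sylvester's law of inertia. The contribution is to combine them so that nothing else is needed.

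\subsection{Main Contributions and Organization}

The paper \cite{Xu} has no numbered theorem. We take its main result to be the exact analysis of constant bit-rate (CBR) streaming in its Section III, and collect it in Theorem~\ref{thm:main}. Beyond elementary facts on Markov chains and Laplace transforms, the proof uses only the spectral theorem for symmetric matrices and optional stopping. The gains are as follows.
\begin{enumerate}
\item One transform identity replaces the four derivations of differential equations in \cite{Xu}, its dual queue and its absorbing chain. No unknown probability has to be shown differentiable.
\item One identity between sums of squares gives both the eigenvalue count and the solvability of the boundary system. We need no upward passage problem, chain of minima, Riccati equation, Jordan chain or count of complex zeros.
\item States of zero drift need no separate treatment, one matrix factor drops out of the starvation probability, and Conjecture 1 of \cite{Xu} follows by the same argument.
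\end{enumerate}

Section~\ref{sec:model} gives the model and the theorem, and Section~\ref{sec:cbr} proves it. Section~\ref{sec:vbr} treats variable bit-rate (VBR) streaming. Section~\ref{sec:example} works out an example, Section~\ref{sec:fading} discusses fast fading, and Section~\ref{sec:end} concludes. The Appendix verifies the delay equation and proves the only lemma.

\section{Problem Description and Model}
\label{sec:model}

We recall the model of \cite{Xu}, define the metrics and state the result.

\subsection{Network and Playout Buffer}

Flows arrive as a Poisson process of rate $\lambda>0$, and at most $K$ are served at a time. Video durations are independent and exponential with rate $\theta>0$. Content is measured in seconds of video. We follow a tagged flow, which sees $i\in S=\{0,\dots,K-1\}$ other flows. In state $i$ every flow downloads at speed $b_i>0$. The static channel has $b_i=b_0/(i+1)$, but we allow any positive values.

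\noindent- \textbf{Environment:} The number $I(t)$ of other flows is a right-continuous birth--death chain on $S$. It moves from $i$ to $i+1$ at rate $\lambda$ if $i<K-1$, and to $i-1$ at rate $i\theta b_i$. Its generator is denoted by $-M_S$. We let it run forever, as if the tagged flow never left.

\noindent- \textbf{Entry state:} An arrival admitted to the stationary cell finds $i$ other flows with probability $\pi_i$. The balance equations of the cell define this row vector:
\begin{equation}
\lambda\pi_{i-1}=i\theta b_{i-1}\pi_i,\qquad 1\le i<K.
\label{eq:pi}
\end{equation}

\noindent- \textbf{Download:} The content received by time $t$ is $D(t)=\int_0^t b_{I(\tau)}\,d\tau$. The time needed to receive $x$ seconds is $T(x)=D^{-1}(x)$. The tagged video has an exponential duration $F$, independent of $I$, and its download ends at time $T(F)$. In state $i$ it therefore ends at rate $\theta b_i$, which is the absorption rate in \cite{Xu}.

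\noindent- \textbf{Player:} Playback begins once $q_a\ge0$ seconds are stored. The buffer then changes at rate $c_i=b_i-1$ in state $i$. A starvation occurs when the buffer is about to become negative and the download is unfinished. The player then waits for $q_b>0$ seconds of content. Any wait also ends if the download completes.

Let $S_-=\{i:c_i<0\}$ be the set of draining states, and let $n=|S_-|$. Put
\begin{gather*}
B=\diag(b_i),\qquad C=\diag(c_i),\\
M_V=B^{-1}M_S,\qquad A=M_S+\theta B.
\end{gather*}
If no $c_i$ is zero, the playback matrix of \cite{Xu} is $M_W=C^{-1}A$. The departure rate on its diagonal includes the tagged flow, as made explicit in \cite[Sec.~VI]{Xu}. We write $\Id$ for the identity matrix and $\one$ for the column of ones. A subscript $i$ on $\PP$ or $\E$ means that $I(0)=i$.

\subsection{QoE Metrics}

\noindent- \textbf{Start-up delay:} For a video longer than the threshold $q$, the delay is $T(q)$. Define
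\[
U_i(q,t)=\PP_i\{T(q)\le t\},\quad V_{ij}(q)=\PP_i\{I(T(q))=j\}.
\]
The matrix written $\mathbf V(q;q_a)$ in \cite{Xu} is our $V(q_a-q)$.

\noindent- \textbf{Starvations:} Suppose that playback begins in state $i$, with $q\ge0$ seconds stored and the download unfinished. Let $X_{ij}(q)$ be the probability that a starvation occurs and that the first one occurs in state $j$. The vector of starvation probabilities is $W(q)=X(q)\one$. Finally, $N$ is the number of starvations in a whole session whose entry state has law $\pi$.

\subsection{Statement of the Result}

\begin{theorem}
\label{thm:main}
The following statements hold in the model above.

(a) \emph{Prefetching.} The matrix $M_V$ is diagonalizable with real nonnegative eigenvalues. For $q,s\ge0$,
\begin{gather}
V(q)=e^{-qM_V},\qquad \pi V(q)=\pi,\label{eq:V}\\
\E_i\,e^{-sT(q)}=\big[e^{-q(M_V+sB^{-1})}\one\big]_i.\label{eq:LT}
\end{gather}
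Among bounded measurable functions that are right-continuous in $t$, $U$ is the only solution of
\begin{equation}
\begin{gathered}
\partial_tU+B\,\partial_qU+M_SU=0,\\
U(0,t)=\one,\qquad U(q,0)=0\quad(q>0),
\end{gathered}
\label{eq:PDE}
\end{equation}
in the integrated sense \eqref{eq:weak}. Also, $U(q,t)\to0$ as $q\to\infty$.

(b) \emph{Playback.} There are numbers $s_1,\dots,s_n>0$ and real vectors $v_1,\dots,v_n$ with $(A+s_mC)v_m=0$ whose restrictions to $S_-$ form a basis of $\RR^{S_-}$. Given $f\in\RR^S$, choose the coefficients $\gamma_m$ so that $\sum_m\gamma_mv_m=f$ on $S_-$. Then
\begin{equation}
X(q)f=\sum_{m=1}^n\gamma_m e^{-s_mq}v_m,\qquad q\ge0.
\label{eq:X}
\end{equation}
If no $c_i$ is zero, $M_W$ is diagonalizable over $\RR$, with $n$ negative and $K-n$ positive eigenvalues. In that case $X(q)f$ is the only solution of
\begin{equation}
\dot y=M_Wy,\quad y(0)=f\text{ on }S_-,\quad y(\infty)=0.
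\label{eq:ODE}
\end{equation}

(c) \emph{Number of starvations.} Put $G(q)=e^{-\theta q}V(q)X(q)$. For $L\ge1$ and $|z|\le1$,
\begin{gather}
\PP\{N\ge L\}=\pi G(q_a)G(q_b)^{L-1}\one,\label{eq:tail}\\
\E z^N=1-(1-z)\,\pi G(q_a)\big(\Id-zG(q_b)\big)^{-1}\one.\label{eq:pgf}
\end{gather}
In particular, $\PP\{N\ge1\}=e^{-\theta q_a}\pi W(q_a)$.
\end{theorem}

Part (a) contains Lemma 1 and Eqs.~(12)--(15) and (26) of \cite{Xu}. Part (b) contains its Corollary 1. It gives the formula for $W$ when $f=\one$, and those for the columns of $X$ when $f$ is a unit vector. Part (c) contains its Eqs.~(34), (39) and (40).

\noindent\textbf{Remark:} Eq.~(18) of \cite{Xu} is a Gaussian expression for $U$, described there as an approximation. We omit it because it is not exact, even as its smoothing parameter tends to zero. For $K=2$ and $q/b_0<t<q/b_1$, its entry for state $0$ tends to $\PP_0\{I(t)=0\}$, which is strictly decreasing in $t$.

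\section{Complete Proof for CBR Streaming}
\label{sec:cbr}

In this section we prove Theorem~\ref{thm:main}. The idea is to record each event by the amount of content downloaded when it happens.

\subsection{Flow dynamics on the content clock}

Let $J(x)=I(T(x))$. This change of clock multiplies each holding time in state $i$ by $b_i$. Hence $J$ is a Markov chain with generator $-M_V$, independent of $F$, and
\[
T(x)=\int_0^x \frac{dy}{b_{J(y)}}.
\]
The chain moves from $i-1$ to $i$ at rate $\lambda/b_{i-1}$, and back at rate $i\theta$. So \eqref{eq:pi} is detailed balance for $J$. With $\langle u,v\rangle=\sum_i\pi_iu_iv_i$, collecting the terms of each edge gives
\begin{equation}
\langle u,M_Vv\rangle=\sum_{i=1}^{K-1}i\theta\pi_i\,(u_i-u_{i-1})(v_i-v_{i-1}).
\label{eq:form}
\end{equation}
Thus $M_V$ is self-adjoint and positive semidefinite.

We also need the standard transform identity
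\begin{equation}
\E_i\big[e^{-sT(x)};J(x)=j\big]=\big[e^{-x(M_V+sB^{-1})}\big]_{ij},
\label{eq:FK}
\end{equation}
valid for every real $s$. To prove it, call the matrix on the left $\Phi(x)$. The Markov property gives $\Phi(x+y)=\Phi(x)\Phi(y)$. On $[0,h]$, a path without jumps has weight $e^{-sh/b_i}$, every path has weight $1+O(h)$, and two or more jumps have probability $O(h^2)$. Hence $\Phi(h)=\Id-h(M_V+sB^{-1})+O(h^2)$. Now let $k\to\infty$ in $\Phi(x)=\Phi(x/k)^k$.

\subsection{Prefetching delay distribution}

On the new clock, prefetching is the fixed interval $[0,q]$. So $V(q)$ is the transition matrix of $J$, whose stationary law is $\pi$. This is \eqref{eq:V}. The claim on the spectrum of $M_V$ follows from \eqref{eq:form}, and summing \eqref{eq:FK} over $j$ gives \eqref{eq:LT}. Equation \eqref{eq:PDE} is \eqref{eq:LT} in the time domain, as Appendix~A checks. This proves (a).

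\subsection{Starvation probability}

Define
\[
H=B^{-1}A=M_V+\theta\Id,\qquad R=-B^{-1}C=B^{-1}-\Id.
\]
By \eqref{eq:form}, $H$ is self-adjoint and positive definite. The matrix $R$ is diagonal, and its entry $r_i=1/b_i-1$ is positive exactly when $i\in S_-$. Appendix~B deduces the following lemma from these two facts.

\begin{lemma}
\label{lem:modes}
There is a basis $v_1,\dots,v_K$ of $\RR^S$ with $Rv_m=\kappa_mHv_m$, where $\kappa_m>0$ for $m\le n$ and $\kappa_m\le0$ for $m>n$. The restrictions of $v_1,\dots,v_n$ to $S_-$ form a basis of $\RR^{S_-}$.
\end{lemma}

For $m\le n$, put $s_m=1/\kappa_m$. Then $(H-s_mR)v_m=0$, or equivalently $(A+s_mC)v_m=0$.

Restart the clock when playback begins. After $x$ more seconds of content have arrived, the buffer holds
\[
Q(x)=q+x-T(x),
\]
up to the point $\xi=\inf\{x\ge0:Q(x)<0\}$. If $\xi<\infty$, then $Q(\xi)=0$. Also $J(\xi)\in S_-$, because $Q$ is linear with slope $-r_{J(\xi)}$ just after $\xi$. Starvation means that the content still to be downloaded at the start exceeds $\xi$. That content is exponential and independent of $J$, so
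\begin{equation}
[X(q)f]_i=\E_i\big[e^{-\theta\xi}f_{J(\xi)};\,\xi<\infty\big].
\label{eq:disc}
\end{equation}
In particular, $X(q)f$ depends only on the values of $f$ on $S_-$.

Let $(s,v)$ be one of the pairs $(s_m,v_m)$ with $m\le n$. Apply \eqref{eq:FK} with $-s$ in place of $s$:
\[
\E_i\big[e^{-(\theta+s)x+sT(x)}v_{J(x)}\big]=\big[e^{-x(H-sR)}v\big]_i=v_i.
\]
By the Markov property, $Z(x)=e^{-\theta x-sQ(x)}v_{J(x)}$ is therefore a martingale. For $x\le\xi$ we have $|Z(x)|\le e^{-\theta x}\max_j|v_j|$. Stop it at $\min(x,\xi)$ and let $x\to\infty$. Bounded convergence and \eqref{eq:disc} give
\[
X(q)v_m=e^{-s_mq}v_m .
\]
By Lemma~\ref{lem:modes}, any $f$ agrees on $S_-$ with exactly one combination of $v_1,\dots,v_n$. Linearity gives \eqref{eq:X}.

If no $c_i$ is zero, then $R$ is invertible, no $\kappa_m$ is zero, and $M_W=-R^{-1}H$ satisfies $M_Wv_m=-v_m/\kappa_m$. This gives the diagonalization and the count. The solutions of $\dot y=M_Wy$ are the sums $\sum_{m\le K}\gamma_me^{-q/\kappa_m}v_m$. Such a sum tends to zero exactly when $\gamma_m=0$ for all $m>n$. The values of $y(0)$ on $S_-$ then fix the other coefficients, so \eqref{eq:X} is the only solution of \eqref{eq:ODE}. This proves (b).

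\subsection{P.G.F. of starvation events}

Run the player on an endless video. Let $\xi_L$ be the content downloaded at its $L$th starvation, with $\xi_L=\infty$ if there is none. The real session agrees with this one until $F$ seconds have arrived, and it has no starvation afterwards. Hence
\[
\PP\{N\ge L\}=\PP\{\xi_L<F\}=\E\,e^{-\theta\xi_L}.
\]
Consider one cycle, made of prefetching $q$ seconds and then playing until the buffer is empty. Weight it by $e^{-\theta x}$, where $x$ is the content downloaded during the cycle. By \eqref{eq:disc}, its weighted transition matrix is $e^{-\theta q}V(q)X(q)=G(q)$. The interval $[0,\xi_L]$ consists of one cycle with threshold $q_a$ and $L-1$ cycles with threshold $q_b$. The strong Markov property of $J$ gives \eqref{eq:tail}. For $L=1$, the factor $V(q_a)$ drops out by \eqref{eq:V}.

The row sums of $G(q_b)$ are at most $e^{-\theta q_b}<1$. We may therefore take expectations in $z^N=1-(1-z)\sum_{L=1}^Nz^{L-1}$ and sum the geometric series. This gives \eqref{eq:pgf} and completes the proof of Theorem~\ref{thm:main}.\done

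To recover the form printed in \cite{Xu}, subtract consecutive tails and use $V(q_b)\one=\one$. For $L\ge1$,
\begin{multline*}
\PP\{N=L\}=\pi G(q_a)G(q_b)^{L-1}\Big[(1-e^{-\theta q_b})\one\\
+e^{-\theta q_b}V(q_b)\big(\one-W(q_b)\big)\Big].
\end{multline*}

\section{VBR Streaming: The Conjectured Spectrum}
\label{sec:vbr}

This section applies the same argument to the diffusion model of \cite[Sec.~IV]{Xu}. It is not needed for Theorem~\ref{thm:main}.

\subsection{Queueing Model}

Fix $a>0$, and let $\mathcal B$ be a standard Brownian motion independent of $I$ and $F$. During playback the buffer at time $t$ is
\[
Q_b(t)=q+D(t)-t+\sqrt{2a}\,\mathcal B_t.
\]
Let $T_b=\inf\{t\ge0:Q_b(t)<0\}$. The starvation probability is now $W_i(q)=\PP_i\{D(T_b)<F\}$. In \cite{Xu} it is computed from
\[
M_Y=\begin{pmatrix}0&\Id\\ A/a&-C/a\end{pmatrix},
\]
under the conjecture that $M_Y$ is diagonalizable over $\RR$. Once $A$ is symmetrized, this is a hyperbolic quadratic eigenvalue problem, a class known to have real spectrum \cite{HTV}. We use the usual symmetric linearization of such problems.

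\subsection{Starvation Probability}

\begin{theorem}
\label{thm:vbr}
For $a>0$, the matrix $M_Y$ is diagonalizable over $\RR$. It has $K$ positive eigenvalues and $K$ negative eigenvalues $-s_1,\dots,-s_K$. The latter have eigenvectors $(v_m,-s_mv_m)$ such that $v_1,\dots,v_K$ form a basis of $\RR^S$. If $\one=\sum_m\gamma_mv_m$, then $W(q)=\sum_m\gamma_me^{-s_mq}v_m$ for $q\ge0$.
\end{theorem}

\noindent\textbf{Proof:} Give each factor of $\RR^S\times\RR^S$ the inner product $\langle\cdot,\cdot\rangle$, and put
\[
\hat H=\begin{pmatrix}H&0\\0&aB^{-1}\end{pmatrix},\quad
\hat R=\begin{pmatrix}R&-aB^{-1}\\-aB^{-1}&0\end{pmatrix}.
\]
Both matrices are self-adjoint, $\hat H$ is positive definite, and multiplication gives $\hat RM_Y=-\hat H$. In particular, $\hat R$ is invertible. As in Appendix~B, choose an $\hat H$-orthonormal basis with $\hat Ry_m=\kappa_m\hat Hy_m$. Then $\kappa_m\ne0$ and $M_Yy_m=-y_m/\kappa_m$, which proves the conjecture.

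Split the basis into two families by the sign of $\kappa_m$. The form $\langle y,\hat Ry\rangle$ is definite on the span of either family, and it vanishes on every vector $(0,u)$. So within each family, the first halves of the vectors are linearly independent. Each family thus has at most $K$ members, and hence exactly $K$.

An eigenvector for $-s<0$ has the form $(v,-sv)$ with $(as^2\Id-sC-A)v=0$. By It\^o's formula, this equation makes $e^{-\theta D(t)-sQ_b(t)}v_{I(t)}$ a local martingale. Up to $T_b$ it is bounded in absolute value by $e^{-\theta D(t)}\max_j|v_j|$, and $D(t)\to\infty$. Optional stopping gives
\[
\E_i\big[e^{-\theta D(T_b)}v_{I(T_b)};\,T_b<\infty\big]=e^{-sq}v_i.
\]
The combination with coefficients $\gamma_m$ has left side $W_i(q)$.\done

\section{A Worked Example}
\label{sec:example}

Take CBR streaming with $K=2$, $\lambda=2$, $\theta=1$ and $(b_0,b_1)=(3/2,3/4)$. Then $\pi=(3/7,4/7)$, $S_-=\{1\}$, and
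\[
A+5C=\begin{pmatrix}6&-2\\-3/4&1/4\end{pmatrix}
\]
annihilates $v=(1/3,1)^{\mathsf T}$. So $W(q)=e^{-5q}v$. The eigenvalues of $M_V$ are $0$ and $7/3$, and \eqref{eq:tail} becomes
\[
\PP\{N\ge L\}=\frac57\,e^{-6q_a}\Big(e^{-6q_b}\,\frac{5+2e^{-7q_b/3}}{7}\Big)^{L-1}.
\]

\section{Extension to Fast Fading}
\label{sec:fading}

For a fading channel, \cite[Sec.~VI]{Xu} takes $b_i$ to be the mean throughput that the scheduler gives to each of $i+1$ flows. Its transition rates and entry law are then those of Section~\ref{sec:model}. Since we allowed arbitrary positive $b_i$, Theorem~\ref{thm:main} covers this fluid model as it stands. How well it approximates a slotted fading channel is studied by simulation in \cite{Xu}, and we make no claim about that.

\section{Conclusions and Further Extensions}
\label{sec:end}

On the content clock, the tagged flow sees a stationary reversible chain for an independent exponential time. The exact CBR formulas of \cite{Xu} then follow from the transform identity \eqref{eq:FK}, the identity \eqref{eq:squares} below, and optional stopping.

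\textbf{Further Extensions:} The birth--death structure served only to show that $M_V$ is self-adjoint and positive semidefinite. The proof therefore applies to any finite irreducible reversible environment, with $\pi$ taken as the stationary law of $J$, provided that the tagged duration remains exponential. For nonreversible environments the spectrum can be complex, and the general methods of \cite{BRW,LN,DIKM} apply instead.

\section*{Appendix}

\subsection{The Delay Equation}

The function $U$ has jumps, since $T(q)=q/b_i$ with positive probability under $\PP_i$. We therefore read \eqref{eq:PDE} after integration over $[0,q]\times[0,t]$, with its boundary data inserted:
\begin{multline}
\int_0^qU(y,t)\,dy+B\int_0^t\big(U(q,\tau)-\one\big)\,d\tau\\
+M_S\int_0^q\!\!\int_0^tU(y,\tau)\,d\tau\,dy=0,\qquad q,t\ge0.
\label{eq:weak}
\end{multline}
Let $U$ be any bounded measurable function that is right-continuous in $t$, and let $\tilde U(q,s)$ be its Laplace transform in $t$. The left side of \eqref{eq:weak} is right-continuous in $t$ and grows at most linearly. By uniqueness of Laplace transforms, \eqref{eq:weak} is equivalent to
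\[
\tilde U(q,s)=s^{-1}\one-(M_V+sB^{-1})\int_0^q\tilde U(y,s)\,dy
\]
for all $s>0$ and $q\ge0$. This holds exactly when $\tilde U(q,s)=s^{-1}e^{-q(M_V+sB^{-1})}\one$. By \eqref{eq:LT}, that is the transform of the distribution function of $T(q)$, which proves both existence and uniqueness. The boundary values and the limit in $q$ hold pointwise, because $T(0)=0$ and $T(q)\ge q/\max_ib_i$.\done

\subsection{Proof of Lemma~\ref{lem:modes}}

The matrix $H^{-1}R$ is self-adjoint for the inner product $\langle u,Hv\rangle$. Take an eigenbasis $v_1,\dots,v_K$ that is orthonormal for this product, with eigenvalues $\kappa_1\ge\dots\ge\kappa_K$. For $u=\sum_m\gamma_mv_m$, evaluating $\langle u,Ru\rangle$ in two ways gives
\begin{equation}
\sum_{i\in S}\pi_ir_iu_i^2=\sum_{m=1}^K\kappa_m\gamma_m^2 .
\label{eq:squares}
\end{equation}
Let $p$ be the number of positive $\kappa_m$. A nonzero combination of $v_1,\dots,v_p$ makes the right side positive, so it cannot vanish on $S_-$. The restrictions of these $p$ vectors to $S_-$ are thus independent, and $p\le n$.

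If $p<n$, some nonzero $u$ supported on $S_-$ satisfies the $p$ linear conditions $\gamma_1=\dots=\gamma_p=0$. For this $u$ the left side of \eqref{eq:squares} is positive and the right side is not. Hence $p=n$.\done

\end{document}
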